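# Summing circular random matrices: three universal edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study complex symmetric, general complex and complex self-dual random matrices whose law has the unitary invariance of the corresponding circular ensemble (COE, CUE, CSE). The singular values may be prescribed arbitrarily, provided that they stay bounded and the variance of their squares stays away from zero. I prove that all correlation functions at the outer edge of the spectrum, tested against products of smooth functions, agree asymptotically with those of a Gaussian matrix of the same class. The mean density converges weakly to one of three explicit profiles. For weighted sums of independent circular matrices, this decides Jarosz's erfc conjecture at the outer edge: it holds for CUE summands, with an explicit coefficient, and fails for COE and CSE summands. The proof exchanges the singular values three at a time.

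## I. Introduction

### A. Model

#### 1. Definition of the model

This paper concerns the eigenvalues near the spectral edge of
$$S=w_1W_1+\dots+w_LW_L .\tag{1}$$
Here $L\ge2$, the weights are fixed nonzero complex numbers, and the $W_l$ are independent matrices from one of Dyson's circular ensembles. What matters about $S$ is its invariance, so I treat the whole family of matrices which share it.

| $\beta$ | Matrices $X$ | $U^\#$ | Class | Circular ensemble |
|---|---|---|---|---|
| 1 | $N\times N$, $X=X^T$ | $U^T$ | AI$^\dagger$ | COE |
| 2 | $N\times N$ | any second unitary | A | CUE |
| 4 | $2N\times2N$, $X=JX^TJ^T$ | $JU^TJ^T$ | AII$^\dagger$ | CSE |

Here $J$ is a direct sum of blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Put $\nu=2$ for $\beta=4$ and $\nu=1$ otherwise. For $\beta=4$, eigenvalues and singular values come in equal pairs, which are counted once. The "dimension" is then $N$, and a "diagonal entry" is a scalar $2\times2$ block.

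A random matrix is *invariant* if its law is unchanged by all maps $X\mapsto UXU^\#$ with $U$ unitary. Every orbit contains a nonnegative diagonal matrix $\Sigma$. An invariant matrix thus has the law of $U\Sigma U^\#$, with $U$ Haar distributed and independent of $\Sigma$; for $\beta=2$, $U^\#$ is another independent Haar unitary. The circular ensemble is the case $\Sigma=1$. The Gaussian ensemble $G$ has density proportional to $\exp(-\mathrm{const}\cdot\mathrm{Tr}\,G^\dagger G)$. I normalize it by $\mathbb E\,\mathrm{tr}\,G^\dagger G=1$, where $\mathrm{tr}$ is the normalized trace.

#### 2. Thermodynamic limit

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$. My only hypothesis is the following.

**Assumption A.** $X$ is invariant. There are a constant $C_0$ and deterministic numbers $r,\kappa\in[C_0^{-1},C_0]$, which may depend on $N$, such that w.o.p.
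$$\|X\|\le C_0,\qquad |\mathrm{tr}\,X^\dagger X-r^2|\le N^{-3/4},\qquad |\mathrm{tr}(X^\dagger X)^2-(1+\kappa)r^4|\le N^{-3/4}.$$

For deterministic $\Sigma$, this just asks that $\Sigma$ be bounded and that the entries of $\Sigma^2$ have variance bounded below. The Gaussian ensemble satisfies it with $r=\kappa=1$, by Wick's formula and Gaussian concentration.

#### 3. Eigenvalue statistics at the edge

Let $N'=\lfloor N/\kappa\rfloor$. For real $\phi\in C_c^2(\mathbb C)$, define
$$\mathcal X_X(\phi)=\sum_j\phi\Big(\sqrt{N'}\,(\lambda_j/r-1)\Big),\tag{2}$$
where the $\lambda_j$ are the eigenvalues of $X$. Since $e^{i\vartheta}X$ has the law of $X$, all points of the circle $|z|=r$ behave alike.

### B. Motivation

#### 1. The erfc conjecture

For $\beta=2$, the global spectrum of invariant matrices is the subject of the single ring theorem [2, 3]. Sums of CUE matrices with equal weights were treated in [4], and exact finite-size formulas are given in [5, 6].

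Jarosz [1] studied (1) with CUE summands and arbitrary weights. He proposed that near the outer edge the limiting density is multiplied by
$$\tfrac12\,\mathrm{erfc}\big(q\,(|z|-r)\sqrt N\big),\tag{3}$$
and fitted $q$ to simulations. He conjectured the same factor for every rotationally symmetric model. He also asked for the value of $q$, and for a treatment of summands other than the CUE.

#### 2. Universality beyond the Ginibre class

The other two circular ensembles lead to a broader question. Hamazaki, Kawabata, Kura and Ueda [7] found numerically that transposition symmetry splits the local statistics of complex eigenvalues into three classes, A, AI$^\dagger$ and AII$^\dagger$. In class A, edge universality for independent entries was proved by Cipolloni, Erdős and Schröder [14], after the four-moment theorem of Tao and Vu [13].

In the other two classes, the results known to me concern Gaussian matrices. Averages of characteristic polynomials were computed in [8, 9]. Akemann, Fyodorov and Savin [10] found the Gaussian AI$^\dagger$ density, whose edge already differs from (3). Crumpton and Mezzadri [11] interpolated it with class A and conjectured universality for non-Gaussian entries. Edge spacings in all three classes are studied in [12]. I know of no earlier proof of edge universality for a non-Gaussian ensemble in class AI$^\dagger$ or AII$^\dagger$. Such a proof, for all ensembles obeying Assumption A, is the main contribution here.

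### C. Plan of the paper

**Section II** introduces regularized determinants and bounds one positive and one negative moment of them. These bounds take the place of a local law.

**Section III** proves Theorem 1: under Assumption A, the joint moments of the statistics (2) agree asymptotically with those of the Gaussian ensemble.

**Section IV** gives the three density profiles (Theorem 2) and applies them to (1).

**Section V** collects the results and the remaining questions.

## II. Regularized determinants

### A. Invariant pairs

It is convenient to study products of two invariant matrices. For $a\in[0,\infty)^n$, write
$$\bar a=\frac1n\sum_ja_j,\qquad v(a)=\frac{\sum_j a_j^2}{(\sum_j a_j)^2}-\frac1n .$$
A *pair* consists of $a,b\in[0,C]^n$ with
$$N/C\le n\le CN,\qquad |\bar a\bar b-1|\le CN^{-1/2},\qquad v(a)+v(b)\ge\frac1{CN}.\tag{4}$$
The positive constants $C,c$ may change from line to line. All estimates are uniform over pairs with a given constant in (4). Random pairs satisfying these conditions w.o.p. are handled by conditioning. I write $\Lambda=\log^2N$, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

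Let $A,B$ be independent invariant matrices of dimension $n$ with squared singular values $a,b$. Let $z=1+\zeta/\sqrt{N'}$, with $\zeta$ in a fixed bounded set. Define
$$M=\begin{pmatrix}A/z&1\\1&B\end{pmatrix},\qquad \mathcal L_\eta(z)=\frac1\nu\log\det(\eta^2+M^\dagger M).$$
The substitution
$$(A,B)\mapsto\big(UAU^\#,\ (U^\#)^\dagger BU^\dagger\big)\tag{5}$$
preserves the singular values of $M$ for all $z$, and conjugates $AB$ by a unitary. Either one of $A,B$ may therefore be taken diagonal. If $b=\mathbf 1=(1,\dots,1)$, one may take $B=1$, which is the original model.

The factorization
$$M=\begin{pmatrix}1&A/z\\0&1\end{pmatrix}\begin{pmatrix}0&1-AB/z\\1&0\end{pmatrix}\begin{pmatrix}1&B\\0&1\end{pmatrix}$$
gives
$$\mathcal L_0(z)=\sum_j\log|1-\lambda_j(AB)/z|^2,\qquad \|M^{-1}\|_2^2\asymp N+\|(1-AB/z)^{-1}\|_2^2.\tag{6}$$
It also gives $\|M^{-1}\|\asymp1+\|(1-AB/z)^{-1}\|$.

### B. Minors and corners

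For $\beta=1,2$, let $m_j(A)$ be the vector of all $j\times j$ minors of $A$. For $\beta=4$, let it be the vector of principal Pfaffians of order $2j$ of the antisymmetric matrix $AJ$. In each case $|m_j(A)|^2=e_j(a)$, the elementary symmetric polynomial.

These vectors span an irreducible representation of the invariance group. For $\beta=1$ it has highest weight $(2^j)$. For $\beta=2$ it is $\wedge^j\mathbb C^n\otimes\wedge^j\mathbb C^n$, and for $\beta=4$ it is $\wedge^{2j}\mathbb C^{2n}$. The respective dimensions $d_j(n)$ are
$$\binom nj^2\frac{n+1}{(j+1)(n-j+1)},\qquad\binom nj^2,\qquad\binom{2n}{2j}.$$
All are at least $\binom nj^2/(n+1)$. Let $\Pi_j$ be the orthogonal projection onto this representation. By Schur's lemma,
$$\mathbb E\,m_j(A)m_j(A)^\dagger=\frac{e_j(a)}{d_j(n)}\Pi_j.\tag{7}$$
Different degrees $j$ are uncorrelated, by phase invariance.

**Lemma 1.** *Let $a\in[0,C]^n$, $\bar a\ge c$ and $cN\le n'\le n\le CN$. The upper left corner of $A$ of dimension $n'$ is invariant, and its squared singular values $a'$ satisfy w.o.p.*
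$$\bar a'=\frac{n'}n\bar a+O(\Lambda/N),\qquad v(a')=v(a)+\frac1{n'}-\frac1n+O(\Lambda/N^2).$$

*Proof.* Invariance is immediate. The sums $\sum a_j'$ and $\sum a_j'^2$ are $O(\sqrt N)$-Lipschitz functions of Haar unitaries. By concentration on the unitary group [16], they have variance $O(1)$ and lie within $\Lambda$ of their means w.o.p. Hence
$$v(a')=1-\frac1{n'}-\frac{2\,\mathbb Ee_2(a')}{(\mathbb Ee_1(a'))^2}+O(\Lambda/N^2).$$
By (7), $\mathbb Ee_j(a')=e_j(a)d_j(n')/d_j(n)$. Up to constants depending on $\beta$, one has $d_1(n)\propto n^2(1+O(1/n))$ and $d_2(n)/d_1(n)^2\propto1-2/n+O(n^{-2})$. Substitution gives both formulas. ∎

### C. Two moments of the determinant

For $\beta=2$, related moments were studied by Fyodorov and Khoruzhenko [15].

**Lemma 2.** *For $0\le\eta\le CN^{-3/4}$, one has $\mathbb E\,e^{\mathcal L_\eta}\le N^{C}$.*

*Proof.* Absorb $z$ into $A$. The quantity $e^{\mathcal L_\eta}$ equals $\sum_k\eta^{2k}|m_{2n-k}(M)|^2$. Replacing $(A,B)$ by $(A/\gamma,\gamma B)$, with $\gamma\asymp1$, changes each term by a factor at most $C^k$. After multiplying $\eta$ by a constant, I may thus assume $\bar a=\bar b=1+O(N^{-1/2})$.

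Define $\Omega_n(i,j)$ as the coefficient of $x^iy^j$ in $(1+(\eta+x)(\eta+y))^n$:
$$\Omega_n(i,j)=\sum_p\binom np\binom pi\binom pj\eta^{2p-i-j}.$$
For $\beta=1,2$, expand each minor of $M$ along the two identity blocks. It becomes a signed sum of distinct coordinates of the vectors $m_i(A)\otimes m_j(B)$. By (7), its mean square is at most the sum of $e_i(a)e_j(b)/(d_id_j)$ over these terms.

To count the terms, choose for each identity block the $p$ unit entries which are not used. Among their rows and columns, choose the $i$ used by $A$ and the $j$ used by $B$. Each of the remaining $2p-i-j$ rows and columns is deleted and costs a factor $\eta$. Therefore
$$\mathbb E\,e^{\mathcal L_\eta}\le\sum_{i,j}\frac{e_i(a)e_j(b)}{d_id_j}\,\Omega_n(i,j)^2 .\tag{8}$$
For $\beta=4$, the Pfaffian expansion involves a single off-diagonal block of size $2n$. It gives (8) with $\Omega_{2n}(2i,2j)$ in place of $\Omega_n(i,j)^2$. Both quantities are at most $(1+(\eta+x)(\eta+y))^{2n}x^{-2i}y^{-2j}$ for all $x,y>0$.

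Write $i=n\sin^2s$ and $j=n\sin^2t$, with $s,t\in[0,\pi/2]$. Take $x=\tan s$ and $y=\tan t$, using limits at the endpoints. Since $\binom ni\ge(1+x^2)^nx^{-2i}/(n+1)$, either quantity divided by $\binom ni\binom nj$ is at most
$$(n+1)^2\big[\cos(s-t)+\eta\sin(s+t)+\eta^2\big]^{2n}.$$
Similarly, $e_i(a)\le\bar a^ix^{-2i}\prod_l(1+x^2a_l/\bar a)$ gives
$$\frac{e_i(a)}{\binom ni}\le(n+1)\bar a^i\prod_l\Big(1+\big(\tfrac{a_l}{\bar a}-1\big)\sin^2s\Big)\le(n+1)\exp\big(C\sqrt Ns^2-cn^2v(a)s^4\big).$$
Here I used $\log(1+u)\le u-cu^2$ for $-1\le u\le C$.

Put $u=\max(s,t)$. By (4), $nv(a)s^4+nv(b)t^4+(s-t)^2\ge cu^4$. Each term of (8) is thus at most
$$N^C\exp\big(C\sqrt Nu^2+CN^{1/4}u-cNu^4\big).$$
The exponent is bounded above, and there are $(n+1)^2$ terms. ∎

**Lemma 3.** *For $0<\eta\le1$, one has $\mathbb E\,e^{-\beta\mathcal L_\eta/2}\le C\eta^{-3}$.*

*Proof.* Absorb $z$ into $A$. Up to a power of $\pi$, $e^{-\beta\mathcal L_\eta/2}$ is a Gaussian integral over complex vectors:
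$$\int e^{-\eta|x|^2+i\,\mathrm{Re}\,x^TMx}\,dx\quad(\beta=1),\qquad \iint e^{-\eta|x|^2-\eta|y|^2+2i\,\mathrm{Re}\,y^\dagger Mx}\,dx\,dy\quad(\beta=2,4).$$
By invariance, the term containing $A$ is distributed as a multiple of $\mathrm{Re}\,A_{11}$, with a factor depending only on the vectors. So the expectation depends on $A$ only through the law of $\mathrm{Re}\,A_{11}$.

This is also the law of $\rho_1\mathrm{Re}\,W_{11}$, with $W$ circular and $\rho_1\in[0,C]$ independent of $W$.

- For $\beta=2,4$, take $\rho_1$ to be the length of the first column of $A$. Its direction is independent of its length, and is uniform in $\mathbb C^n$ or, respectively, in a fixed hyperplane of $\mathbb C^{2n}$.
- For $\beta=1$, let $\Sigma=\mathrm{diag}\sqrt{a_j}$ and let $g$ be a standard complex Gaussian vector. Then $\mathrm{Re}\,g^T\Sigma g$ has the law of $|g|^2\mathrm{Re}\,A_{11}$. It also has the law of $x^T\Sigma y$ for independent standard real Gaussian vectors $x,y$. The latter has the law of $\rho_1x^Ty$, where $\rho_1$ is an independent copy of $|\Sigma x|/|x|$. Comparing moments cancels the factor $|g|^2$.

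The same holds for $B$. It therefore suffices to treat $A=\rho_1W$ and $B=\rho_2$, with bounded constants $\rho_1,\rho_2$. If $e^{i\vartheta_j}$ are the eigenvalues of $W$, then
$$e^{\mathcal L_\eta}\ge\prod_j\big(|1-\rho_1\rho_2e^{i\vartheta_j}|^2+\eta^2\big)=\prod_j\gamma^2|1-\rho e^{i\vartheta_j}|^2$$
for suitable $0\le\rho<1$ and $\gamma\le C$. Averaging the logarithm of one factor over the circle gives $\gamma\ge1$. Evaluating it at $\vartheta=0$ gives $1-\rho\ge c\eta$.

The norm formula for one-row Jack polynomials [17, Sec. VI.10] reads
$$\mathbb E\prod_j|1-\rho e^{i\vartheta_j}|^{-\beta}=\sum_{k\ge0}\frac{(\beta/2)_k\,(n\beta/2)_k}{k!\,((n-1)\beta/2+1)_k}\rho^{2k}.$$
The coefficients are at most $(k+1)^2$, so the sum is $O(\eta^{-3})$. ∎

### D. Removing the regulator

Fix a disc $\mathcal W$ in the $\zeta$-plane, centered at zero and containing the support of $\phi$. Let $s_j$ be the singular values of $M$. For each $\eta\in[N^{-1},CN^{-3/4}]$, w.o.p.
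$$|\mathcal L_\eta|\le\Lambda,\qquad\sum_j\frac{\eta^2}{s_j^2+\eta^2}\le C\Lambda\qquad\text{throughout }2\mathcal W.\tag{9}$$
The first bound follows from Lemmas 2 and 3, Markov's inequality and a net of polynomial size. The second follows by applying the first to $\mathcal L_{2\eta}-\mathcal L_\eta$.

From now on,
$$\epsilon=\tfrac1{200},\qquad\eta=N^{-3/4-\epsilon},\qquad\omega=\mathbb E\int_{\mathcal W}\min\big(1,\eta^2\|M^{-1}\|_2^2\big)\,d^2\zeta .$$
By (6), the edge statistic of $AB$ is $\mathcal X=\frac1{4\pi}\int\Delta\phi\,\mathcal L_0\,d^2\zeta$. Let $\mathcal X_\eta$ be the same integral with $\mathcal L_\eta$.

I use the following form of the weak Harnack inequality. A subharmonic function which is at most $\Lambda$ on $2\mathcal W$, and at least $-C\Lambda$ somewhere in $\mathcal W$, has $L^2(\mathcal W)$ norm $O(\Lambda)$.

**Lemma 4.** *For every pair, $\mathbb E\min(1,|\mathcal X-\mathcal X_\eta|)\le C\Lambda\sqrt\omega+C/N$. If $b=\mathbf 1$, then also $|\mathcal X|\le C\Lambda$ w.o.p.*

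*Proof.* The difference $Y=\mathcal L_\eta-\mathcal L_0$ lies between $0$ and $\eta^2\|M^{-1}\|_2^2$. Thus $I=\int_{\mathcal W}\min(1,Y)$ has mean at most $\omega$. Outside an event of probability $C\omega$, one has $Y<1$ somewhere in $\mathcal W$. Then (9) and the Harnack inequality give $\|Y\|_{L^2(\mathcal W)}\le C\Lambda$. Consequently $\int_{\mathcal W}Y\le I+C\Lambda\sqrt I$, which proves the first claim.

For the second, take $B=1$ and $R=(A-1)^{-1}$. The Schur complement formula gives $1/R_{11}=\gamma-1$, where $\gamma$ has a rotationally invariant law. Indeed, multiplying the first $\nu$ rows and columns of $A$ by $e^{i\vartheta}$ multiplies $\gamma$ by $e^{2i\vartheta}$. For $\beta=4$, the Schur complement is a self-dual $2\times2$ matrix, hence a scalar. So $\mathbb P(|R_{11}|>t)\le C/t$.

Every form $x^\dagger Rx$, with $x$ a unit vector (real if $\beta=1$), has the law of $R_{11}$. Polarization and a union bound give $\mathbb P(\|R\|>t)\le CN^3/t$. With $\eta_1=e^{-\Lambda}$, it follows that $\mathcal L_0(1)\ge\mathcal L_{\eta_1}(1)-1$ w.o.p. Lemma 3 gives $\mathcal L_{\eta_1}(1)\ge-8\Lambda$ w.o.p. The Harnack inequality finishes the proof. ∎

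## III. The edge of the spectrum — the correlation functions

**Theorem 1.** *Let $\beta\in\{1,2,4\}$ and let $X$ satisfy Assumption A. Let $G$ be the Gaussian matrix of the same class and of dimension $N'=\lfloor N/\kappa\rfloor$. For every $k$ and all real $\phi_1,\dots,\phi_k\in C_c^2(\mathbb C)$,*
$$\mathbb E\prod_{i=1}^k\mathcal X_X(\phi_i)=\mathbb E\prod_{i=1}^k\mathcal X_G(\phi_i)+O(N^{-1/500}).$$

**Remark 1:** A sum of $\phi_1\otimes\dots\otimes\phi_k$ over distinct eigenvalue indices is a polynomial in statistics (2). The theorem therefore compares all $k$-point correlation functions, tested against such products.

**Remark 2:** If $X^{-1}$ satisfies Assumption A, the theorem applied to it describes the inner edge of $X$.

### A. Exchanging singular values

Let $\Theta$ be a bounded function with six bounded derivatives. Let $\mu$ be a real signed measure of bounded total variation on $\mathcal W\times\{\eta,2\eta\}$. Put
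$$F(a,b)=\mathbb E\,\Theta\Big(\int\mathcal L_{\eta'}(z)\,d\mu(\zeta,\eta')\Big).$$

**Lemma 5.** *Let $(a,b)$ and $(a',b)$ be pairs. Suppose that one value occurs at least $m\ge N^{19/20}$ times in both $a$ and $a'$. Put $\theta=N^\epsilon/(m\eta)$ and $\Delta_p=|\sum a_j^p-\sum a_j'^p|$. Then*
$$|F(a,b)-F(a',b)|\le C\big[\theta^2(1+\Delta_1)+\theta^4\Delta_2+N\theta^6\big].$$

*Proof.* Take $A$ diagonal. Call the coordinates carrying the repeated value the *block*.

**Step 1: the Green function is small on the block.** Let
$$H=\begin{pmatrix}0&M\\M^\dagger&0\end{pmatrix},\qquad\mathcal G=(H-i\eta)^{-1},$$
so that $\nu\mathcal L_\eta=\log|\det(H-i\eta)|$. The block coordinates of $A$ appear once in each half of $H$. This gives four compressions $\mathcal G^{\pm\pm}$. By (9),
$$\|\mathcal G\|_2\le C\sqrt\Lambda/\eta,\qquad|\mathrm{Tr}\,\mathcal G^{++}|+|\mathrm{Tr}\,\mathcal G^{--}|\le C\Lambda/\eta .$$

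To bound the other two traces, add $\xi\in\{\eta/2,i\eta/2\}$ to the block entries of $A/z$. This produces another pair, so (9) applies to it. The resulting perturbation $E$ of $H$ satisfies $\|\mathcal GE\|\le1/2$ and $\|\mathcal GE\|_2^2\le C\Lambda$. Since $\mathcal G^{+-}=(\mathcal G^{-+})^\dagger$, it changes $\nu\mathcal L_\eta$ by
$$\log|\det(1+\mathcal GE)|=2\,\mathrm{Re}\big(\xi\,\mathrm{Tr}\,\mathcal G^{-+}\big)+O(\Lambda).$$
Hence all four traces are $O(\Lambda/\eta)$ w.o.p.

The unitaries $O$ acting on the block with $O^\#=O^\dagger$ form the group $O(m)$, $U(m)$ or $Sp(m)$. They fix $A$, so by (5) the law of each $\mathcal G^{\pm\pm}$ is invariant under conjugation by them. For a fixed matrix $Y$ and Haar distributed $O$, all entries of $O^\dagger YO$ are w.o.p. at most
$$N^{\epsilon/2}\big(|\mathrm{Tr}\,Y|+\|Y\|_2\big)/m.$$
This follows from the Hanson–Wright inequality [18] for a normalized Gaussian vector, and polarization. For an off-diagonal entry with $\beta=1$, condition instead on one of the two columns involved.

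Thus w.o.p. all entries of the $\mathcal G^{\pm\pm}$ are $O(\theta)$. A net makes this uniform on $\mathcal W$, and the same argument works at $2\eta$.

**Step 2: dependence on three entries.** Select three entries of $A$ and treat them as variables $\sigma_1,\sigma_2,\sigma_3$ in a fixed complex disc. Apply Step 1 to the configuration in which all three belong to the block. Relative to it, $\nu\mathcal L_{\eta'}$ changes by $\log|\det(1+\Gamma E(\sigma))|$. Here $\Gamma$ is a $6\nu\times6\nu$ submatrix of the Green function, and $E$ is real-affine in $\sigma$.

W.o.p. $\|\Gamma\|=O(\theta)$, so the real derivatives of order $j\ge1$ are $O(\theta^j)$. On the exceptional event they are bounded by a power of $N$. By the chain rule, the derivatives of $F$ of order $1\le j\le6$ are $O(\theta^j)$.

By invariance, $F$ is unchanged by permuting the $\sigma_i$ or rotating their phases. Its Taylor polynomial of degree five at zero has the same symmetries. With $p_1=\sum|\sigma_i|^2$ and $p_2=\sum|\sigma_i|^4$, this gives
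$$F=c_0+c_1p_1+c_2p_1^2+c_3p_2+O(\theta^6),\qquad c_1=O(\theta^2),\quad c_2,c_3=O(\theta^4).\tag{10}$$

**Step 3: a path from $a$ to $a'$.** Order the vectors so that their blocks coincide. Reserve two block entries, and set their squared values to $T$ and $3T$ for a large constant $T$. By (10), this costs $O(\theta^2)$ at each end of the path.

For the other indices let $u_j=(a_j'-a_j,\,a_j'^2-a_j^2)$, with mean $\bar u$. The Steinitz lemma [19] says that bounded planar vectors with sum zero can be ordered to have bounded partial sums. Choose an order in which $U_t=\sum_{j\le t}(u_j-\bar u)$ is $O(1)$.

At time $t$, replace $a_t$ by $a_t'$. At the same time, reset the reserved entries to the numbers $x<y$ determined by
$$(x+y,\ x^2+y^2)=(4T,\ 10T^2)-U_t .$$
For large $T$ these exist, and are positive and bounded. Each move alters three entries and changes $(p_1,p_2)$ by exactly $\bar u$. The two power sums of the whole vector therefore move along a segment, and (4) remains valid.

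By (10), a move costs $O(\theta^2|\bar u_1|+\theta^4|\bar u_2|+\theta^6)$. Summing over the $n-2$ moves proves the lemma. ∎

### B. Equivalent pairs

Call two pairs *equivalent*, written $\approx$, if their quantities $\omega,\omega'$ and statistics $\mathcal X,\mathcal X'$ satisfy
$$\omega+N^{-\epsilon}\asymp\omega'+N^{-\epsilon},\qquad|\mathbb E\,\Theta(\mathcal X)-\mathbb E\,\Theta(\mathcal X')|\le C\Lambda\sqrt{\omega+N^{-\epsilon}} .\tag{11}$$
This is required uniformly over all $\Theta$ whose derivatives of orders $0$ to $6$ are bounded by one. The relation may be chained a bounded number of times. By Jensen's inequality it survives averaging over random pairs.

Say that two vectors *match* if $\Delta_1,\Delta_2=O(N^{1/4})$. Put $m_0=\lceil N^{19/20}\rceil$. Four kinds of moves give equivalent pairs.

**(a)** Replace $a$ by a matching vector, if some value occurs $m_0$ times in both.

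**(b)** Replace $a$ by a vector with $\Delta_1=O(N^{1/4})$ and $\Delta_2=O(m_0)$, if some value occurs $cN$ times in both.

**(c)** Replace $(a,b)$ by $(b,a)$, or by $(a/\gamma,\gamma b)$ with $\gamma\asymp1$.

**(d)** Replace $(a\oplus0,b)$ by $(a,b')$. Here $b'$ lists the squared singular values of the corner of $B$ with the dimension of $a$.

For (a) and (b), the bound of Lemma 5 is $O(N^{-1/100})$, since $\theta=O(N^{-0.19})$ and $\theta=O(N^{-0.24})$ respectively. Comparison of singular values gives
$$1-e^{-(\mathcal L_{2\eta}-\mathcal L_\eta)}\asymp\min\big(1,\eta^2\|M^{-1}\|_2^2\big).$$
Lemma 5 applied to the left side proves the first part of (11). Applied to $\Theta(\mathcal X_\eta)$, and combined with Lemma 4, it proves the second.

Moves (c) and (d) preserve the nonzero eigenvalues exactly. By (6), they change $\omega$ by a bounded factor. For (c), use $(1-BA/z)^{-1}=1+z^{-1}B(1-AB/z)^{-1}A$. For (d), take $A=A_0\oplus0$. Then $1-AB/z$ is bounded and block triangular, with diagonal blocks $1-A_0B_{11}/z$ and $1$.

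### C. Arbitrary singular values

The vector $a$ need not have any repeated entries. The next lemma creates them.

**Lemma 6.** *If $(a,\mathbf 1)$ and $(a',\mathbf 1)$ are pairs of the same dimension and $a,a'$ match, then the pairs are equivalent.*

*Proof.* Let $b$ list the squared singular values of the $n$-dimensional corner of a circular matrix of dimension $n+m_0$. By unitarity, at least $n-m_0$ of them equal one. Put $\gamma=n/(n+m_0)$. Lemma 1 gives $\sum b_j=n\gamma+O(\Lambda)$ w.o.p.

Let $b^\circ$ have $\lfloor n/3\rfloor$ entries equal to $1$, as many equal to $2\gamma-1$, and the rest equal to $\gamma$. Its sum is $n\gamma$. The vectors $\gamma\mathbf 1$, $b^\circ$ and $b$ all have sum of squares $n+O(m_0)$. Moves (b), (c) and (d) therefore give
$$(a,\mathbf 1)\approx(a/\gamma,\gamma\mathbf 1)\approx(a/\gamma,b^\circ)\approx(a/\gamma,b)\approx(a/\gamma\oplus0_{m_0},\mathbf 1).$$
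The same holds for $a'$. The two padded vectors match and share $m_0$ zeros, so move (a) applies. ∎

### D. Changing the dimension

Let $v_0=1/N'$. Write $\mathcal P(n)$ for any pair $(a,\mathbf 1)$ of dimension $n\asymp N$ with
$$\bar a=1+O(N^{-3/4}),\qquad v(a)=v_0+O(N^{-7/4}).$$
For a given $n$, all such pairs are equivalent by Lemma 6.

**Lemma 7.** *$\mathcal P(N)\approx\mathcal P(N')$.*

*Proof.* I first show that $\mathcal P(n)\approx\mathcal P(n'')$ whenever
$$h:=\frac12\Big(\frac1{n''}-\frac1n\Big)\quad\text{satisfies}\quad\frac cN\le h\le\min\Big(\frac{v_0}2,\frac1{4n}\Big).$$
Let $t(n,k)$ be the vector with $k$ entries $n/k$ and $n-k$ zeros. It has mean one and $v=1/k-1/n$. Choose integers $k\le n'$ such that $1/k=1/n+v_0$ and $1/n'=1/n+h$, up to errors $O(N^{-2})$. By (c) and (d),
$$\mathcal P(n)\approx(t(n,k),\mathbf 1)\approx(t(n',k),b).$$
Here $b$ is $n/n'$ times the vector of squared singular values of a circular corner. By Lemma 1, it matches $t(n',n'')$ w.o.p. It also has at least $2n'-n\ge cN$ entries equal to $n/n'$.

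Keep $m_0$ of these entries, and let $P_1,P_2$ be the first two power sums of all the others. Replace the others by zeros and by $l=\lfloor P_1^2/P_2\rfloor$ entries equal to $P_1/l$. This preserves the sum and changes the sum of squares by $O(1)$. Since $l=n''+O(m_0)$, the new vector has at least $cN$ zeros. Two moves (a) through this vector replace $b$ by $t(n',n'')$.

Now remove the zeros of the second vector, using (c) and (d). The result is a pair $(a_1,\mathbf 1)$ of dimension $n''$. By Lemma 1, w.o.p. $\bar a_1=1+O(\Lambda/N)$ and
$$v(a_1)=\Big(\frac1k-\frac1{n'}\Big)+\Big(\frac1{n''}-\frac1{n'}\Big)+O(\Lambda/N^2)=v_0+O(\Lambda/N^2).$$
This pair is of type $\mathcal P(n'')$.

Finally, let $n_*=\lfloor\min(N,N')/2\rfloor$. Both $1/n_*-1/N$ and $1/n_*-1/N'$ are of order $1/N$. A bounded number of the above steps thus leads from either dimension to $n_*$. ∎

### E. The Gaussian end of the chain

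**Lemma 8.** *For $A=G$ of dimension $N'$ and $B=1$, one has $\omega\le C\Lambda N^{-\epsilon}$.*

*Proof.* By rotational invariance and Jensen's formula,
$$\Phi(|z|):=\mathbb E\,\mathcal L_0(z)=2\,\mathbb E\sum_j\log^+|\lambda_j/z| .$$
This function is nonnegative, nonincreasing and convex in $\log|z|$. By (9), it is $O(\Lambda)$ when $|z|=1+O(N^{-1/2})$; Gaussian tails control the exceptional event. For $\tau=N^{-1/2-\epsilon}$, convexity then gives
$$\Phi\big(|z|/\sqrt{1+\tau}\big)-\Phi(|z|)\le C\Lambda N^{-\epsilon}.\tag{12}$$

The left side is the mean increase of $\mathcal L_0$ when $\sqrt\tau G'$ is added to $G$, with $G'$ an independent copy. Condition on $G$ and write $1-G/z=U\,\mathrm{diag}(s_j)\,U^\#$. In this frame $G'$ is again Gaussian. Let $g$ be its diagonal entry at the position of $s_{\min}$; its variance is of order $1/N$.

The rest of $G'$ is independent of $g$ and phase invariant. By subharmonicity, dropping it can only lower the mean. The increase is thus at least
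$$2\,\mathbb E\log^+\frac{\sqrt\tau\,|g|}{|z|\,s_{\min}}\ge c\,\mathbb P\big(s_{\min}\le\sqrt{\tau/N}\big).$$
By (12), $\|M^{-1}\|\le CN^{3/4+\epsilon/2}$ outside an event of probability $C\Lambda N^{-\epsilon}$. The second bound in (9), with regulator $N^{-3/4}$, gives w.o.p.
$$\|M^{-1}\|_2^2\le C\Lambda\big(N^{3/2}+\|M^{-1}\|^2\big).$$
Multiplying by $\eta^2$ proves the claim. ∎

*Proof of Theorem 1.* W.o.p. the matrices $X/r$ and $G$ are of types $\mathcal P(N)$ and $\mathcal P(N')$. Lemmas 7 and 8 give
$$|\mathbb E\,\Theta(\mathcal X_X(\phi))-\mathbb E\,\Theta(\mathcal X_G(\phi))|\le C\Lambda^{3/2}N^{-1/400}.$$
By Lemma 4, both statistics are $O(\Lambda)$ w.o.p., and they are always $O(N)$. Choose $\Theta(x)=c\,(x/\Lambda)^k$ on $|x|\le C\Lambda$, with a smooth cutoff. The $k$-th moments then differ by $O(\Lambda^{k+3/2}N^{-1/400})$. Polarization gives the mixed moments. ∎

## IV. The edge of the spectrum — the mean density

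### A. The three form-factors

Let $D(u)=e^{-u^2}\int_0^ue^{y^2}dy$ be Dawson's integral, and define
$$\begin{aligned}
f_1(x)&=\tfrac14\,\mathrm{erfc}(\sqrt2x)+\tfrac14\,\mathrm{erfc}(-x)\Big[\sqrt2\,e^{-x^2}-\sqrt\pi\,x\,e^{x^2}\mathrm{erfc}(\sqrt2x)\Big],\\
f_2(x)&=\tfrac12\,\mathrm{erfc}(\sqrt2x),\\
f_4(x)&=\frac2{\sqrt\pi}\int_0^\infty u\,D(u)\,e^{-(u+2x)^2}du .
\end{aligned}$$

**Theorem 2.** *Under Assumption A, for every real $\phi\in C_c^2(\mathbb C)$,*
$$\lim_{N\to\infty}\mathbb E\,\mathcal X_X(\phi)=\frac1\pi\int\phi(\zeta)\,f_\beta(\mathrm{Re}\,\zeta)\,d^2\zeta .$$

By Theorem 1, it suffices to treat Gaussian matrices. The case $\beta=2$ is the classical Ginibre edge [20]. The Gaussian profile for $\beta=1$ is due to [10], and I rederive it to fix the normalization. I claim no priority for the Gaussian formulas themselves.

Below, the off-diagonal entries have unit variance, $R=|z|^2$, $x=\mathrm{Re}\,\zeta$, and $\rho_N$ is the mean density of total mass $N$. I apply the Kac–Rice formula [21] to the eigenvector equation, viewed as an equation for a point of projective space and for $z$. The mean volume of its solution set is the integral of the density at zero times the conditional mean of $\det(\mathcal D\mathcal D^\dagger)$, where $\mathcal D$ is the complex differential. Recall that $\mathbb{CP}^d$ has volume $\pi^d/d!$.

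#### 1. Symmetric matrices

For a unit vector $u$, put $s=|u^Tu|^2$. If $u$ is uniform, $s$ has density $\frac{N-1}2(1-s)^{(N-3)/2}$. Complete $u$ to a unitary $V$, and let $Q=V^TV$.

The equation $Gu=zu$ says that the Gaussian matrix $V^TGV$ has the same first column as $zQ$. The density of that column at this value is $\frac12\pi^{-N}e^{-R(1-s/2)}$. The Jacobian is $s\,|\det(G'-zQ')|^2$, where primes denote deletion of the first row and column. Here $G'$ is an independent Gaussian matrix, and $Q'$ has squared singular values $s,1,\dots,1$.

By invariance, take $Q'$ diagonal. Distinct principal minors of $G'$ are uncorrelated, and by Wick's formula those of order $j$ have mean square $(j+1)!$. Hence
$$\rho_N=\frac1{4\pi}\int_0^1 s(1-s)^{\frac{N-3}2}e^{Rs/2}\sum_{j=0}^{N-1}(j+1)\big(j+s(N-1-j)\big)\frac{e^{-R}R^{N-1-j}}{(N-1-j)!}\,ds .$$
At the edge, $R=N+2x\sqrt N+O(1)$. Put $s=t/\sqrt N$ and $j=y\sqrt N$, and let $\varphi$ be the standard normal density. Stirling's formula gives Gaussian majorants in $t$ and $y$, and the locally uniform limit
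$$\pi\rho_N\to\frac14\int_0^\infty\!\!\int_0^\infty ty\,(t+y)\,e^{xt-t^2/4}\varphi(y+2x)\,dt\,dy .$$

Let $K=\sqrt\pi e^{x^2}\mathrm{erfc}(-x)$. The first two moments in $t$ are $2xK+2$ and $(4x^2+2)K+4x$. Those in $y$ are $\varphi(2x)-2xf_2$ and $(1+4x^2)f_2-2x\varphi(2x)$. The limit therefore equals $\frac12f_2+\frac12K(\varphi(2x)-xf_2)=f_1$.

#### 2. Self-dual matrices

The eigenvalues are the zeros of $\mathrm{Pf}(\tilde G-zJ)$, where $\tilde G=GJ$ is an antisymmetric Gaussian matrix. They are almost surely simple. Each has a two-dimensional kernel, which contributes a projective line of volume $\pi$.

By symplectic invariance, the eigenvector may be taken to be the first basis vector. There are then $2N-1$ equations, with density $\pi^{1-2N}e^{-R}$ at zero. The differential consists of the remaining antisymmetric matrix of odd order, which is singular, and of a unit column at the second coordinate. Its Jacobian is therefore $\det(YY^\dagger+gg^\dagger)$. Here $Y$ is $\tilde G-zJ$ with the first two rows and columns deleted, and $g$ is an independent standard Gaussian vector. The mean over $g$ is the sum of the coefficients of $t^0$ and $t^2$ in $\det(t^2+YY^\dagger)$.

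I use a duality of the kind considered in [8, 9]. Write the last determinant as the squared Pfaffian of $\left(\begin{smallmatrix}Y&t\\-t&Y^\dagger\end{smallmatrix}\right)$, that is, as a Berezin integral over $\psi_{ai},\chi_{ai}$ with $a=1,2$. The Gaussian average contributes
$$\exp\Big[\frac12\sum_{a,b}\Big(\sum_i\psi_{ai}\chi_{bi}\Big)^2\Big]=\mathbb E\exp\sum_{a,b,i}Q_{ab}\psi_{ai}\chi_{bi},$$
where $Q$ is a real standard Gaussian $2\times2$ matrix. Integrating out the Grassmann variables gives
$$\mathbb E\det(t^2+YY^\dagger)=\mathbb E\det\big(R+(Q+t)(Q+t)^T\big)^{N-1}.$$

Shifting $Q$ produces the weight $e^{t\,\mathrm{Tr}\,Q-t^2}$. Orthogonal invariance replaces $(\mathrm{Tr}\,Q)^2$ by $\frac12\mathrm{Tr}\,QQ^T$. Thus
$$\rho_N=\frac{e^{-R}}{4\pi(2N-1)!}\,\mathbb E\Big[\mathrm{Tr}(QQ^T)\det(R+QQ^T)^{N-1}\Big].$$

The eigenvalues of $QQ^T$ have density $\frac18|l_1-l_2|(l_1l_2)^{-1/2}e^{-(l_1+l_2)/2}$. At the edge, $R=2N+4x\sqrt N+O(1)$, and $d^2z$ is asymptotically $2\,d^2\zeta$. Put $l_i=2\sqrt Nu_i$. Stirling's formula and dominated convergence give, locally uniformly,
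$$2\pi\rho_N\to\frac1{8\sqrt\pi}\int_0^\infty\!\!\int_0^\infty\frac{|u_1^2-u_2^2|}{\sqrt{u_1u_2}}\,e^{-\frac12(u_1+2x)^2-\frac12(u_2+2x)^2}du_1du_2 .$$
The substitution $u=(u_1+u_2)/2$, $y=\sqrt{u_1u_2}$ turns this into $f_4$. This completes the proof of Theorem 2. ∎

**Remark:** The asymptotic expansions of $\mathrm{erfc}$ and $D$ give
$$f_\beta(x)=1+\frac{\beta-2}{4\beta x^2}+O(x^{-4}),\qquad x\to-\infty .\tag{13}$$
So $f_1$ approaches its interior value algebraically from below, and $f_4$ from above. Neither is an erfc profile, under any shift or rescaling.

### B. Summing circular random matrices

**Corollary.** *Let $S$ be the sum (1), with $L\ge2$ fixed nonzero weights and independent summands from one circular ensemble. Then Theorems 1 and 2 hold for $S$, with*
$$r^2=\sum_l|w_l|^2,\qquad\kappa=1-\frac{\sum_l|w_l|^4}{r^4}.$$
*In the weak sense of Theorem 2, the factor (3) is correct at the outer edge for CUE summands, with*
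$$q=\frac1r\sqrt{\frac2\kappa}.\tag{14}$$
*For COE or CSE summands, it is incorrect for every $q$.*

*Proof.* The matrix $S$ is invariant and bounded. Expand $\mathrm{tr}\,S^\dagger S$ and $\mathrm{tr}(S^\dagger S)^2$ into words. By phase invariance, a word has mean zero unless every $W_l$ occurs as often as its adjoint. The surviving words reduce to the identity. The two means are therefore $r^2$ and $2r^4-\sum|w_l|^4$.

The fluctuations are $O(\Lambda/N)$ w.o.p. [16], and $\kappa>0$ since $L\ge2$. So Assumption A holds. By Theorem 2, the density of total mass one behaves near the edge as
$$\frac1{\pi\kappa r^2}\,f_\beta\Big(\sqrt{N/\kappa}\;\frac{|z|-r}r\Big).$$
The prefactor is the edge value of the density given by the master equation of [1]. For $\beta=2$, the formula is (3) with (14). For $\beta=1,4$, the factor (3) contradicts (13). ∎

**Example 1: equal weights.** For $w_l=L^{-1/2}$, formula (14) gives $q=\sqrt{2L/(L-1)}$. It can be compared with the fits at $N=500$ reported in [1].

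| $L$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Formula (14) | 2.00 | 1.73 | 1.58 | 1.49 |
| Fit in [1] | 2.04 | 1.73 | 1.57 | 1.47 |

**Example 2: a dominant weight.** If $|w_1|>\sum_{l\ge2}|w_l|$, then $S^{-1}$ is bounded and invariant. Its squared singular values have variance bounded below, because those of $S$ do. By concentration, it satisfies Assumption A with $r$ and $\kappa$ defined through its mean moments. Both theorems then hold for the reciprocal eigenvalues, that is, at the inner edge of $S$.

## V. Conclusions

### A. Summary

#### 1. Main results

- Under Assumption A, the outer-edge correlation functions in classes AI$^\dagger$, A and AII$^\dagger$ agree asymptotically, in the weak sense, with the Gaussian ones. The singular values enter only through $r$ and $\kappa$.
- The mean density has the weak limit $f_\beta/\pi$ in the local coordinate.
- For weighted sums of circular matrices, the erfc factor at the outer edge holds exactly in the CUE case, with coefficient (14).

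#### 2. Method

Comparison of local statistics through log-determinants goes back to Tao and Vu [13]. The use of the smallness of the Green function at the edge, on the scale $N^{-3/4}$, comes from Cipolloni, Erdős and Schröder [14]. Here the exchanged objects are singular values rather than matrix entries. Phase invariance leaves only two relevant moments, and the two determinant bounds supply the a priori estimates. Taking corners then changes the dimension while preserving the width of the edge.

### B. Open problems

- Theorem 1 is a comparison. For $\beta=1,4$ and $k\ge2$, I have not proved that the Gaussian correlation functions converge, nor computed their limits.
- In the bulk, the Green function entries are of order one and the expansion (10) gives nothing. Bulk universality for these ensembles needs another argument.
- It would be useful to have pointwise convergence of the density, and to treat the inner edge of (1) whenever $|w_1|^2>\sum_{l\ge2}|w_l|^2$.
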